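# Gradient and Lagrangian Flow Central Limit Theorems via a Single Integral Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the gradient flow and Lagrangian flow central limit theorems of Wang (2017) and Wang and Wu (2020). One argument covers plain and accelerated gradient descent, full samples and mini-batches, and continuous and discrete time. We write every flow and every algorithm exactly as a Volterra equation with a bounded kernel, which removes the singular coefficient of the accelerated case. We then linearize this equation once, with the gradient noise evaluated along a deterministic path. The normalized error is, up to a negligible term, a fixed bounded linear image of a sum of independent random elements, so no tightness argument is needed. The proof requires second rather than fourth moments. It also removes the logarithmic factors and a lower bound on the learning rate from the original statements.

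**Key words**: gradient flow central limit theorem, Nesterov acceleration, mini-batch, Volterra equation, Gaussian coupling.

**Running title**: A Short Proof of the Flow Central Limit Theorems

## 1 Introduction

### 1.1 Background and Motivation

In statistics and machine learning, gradient descent is run with gradients estimated from data, and its whole trajectory is therefore random. For a small learning rate, the trajectory stays near the gradient flow of the population objective. For the accelerated method of Nesterov (1983), it stays near the solution of the second order equation of Su et al. (2016), called the Lagrangian flow.

Wang (2017), published as Wang and Wu (2020), showed that the normalized deviations from these flows converge to Gaussian processes that solve linear differential equations. This is the main result of that work. It is stated for the various algorithms in Theorems 3.1–3.2 and 4.1–4.6 of the arXiv version, whose numbering we use; the last of these is credited there to Shang Wu.

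The original proof treats the cases separately, by finite-dimensional convergence and tightness. Much of its length is caused by the damping coefficient $3/t$ of the accelerated equation. It involves smoothed equations, Hölder estimates for velocities, inductions over subintervals, fourth moment bounds for the iterates, and an extension of Skorokhod's representation theorem.

### 1.2 Contributions

We prove all eight of these theorems without any of those steps. The proof rests on two observations.

First, velocities never have to be estimated. Integrating the accelerated equation twice gives a bounded kernel. Summing the accelerated recursion twice gives an explicit kernel that differs from it by at most a constant times the time step, even near the origin. After that, the plain and accelerated cases are the same problem.

Second, the gradient noise has a small Lipschitz constant in the parameter, by the law of large numbers for Hessians. It can therefore be evaluated along the deterministic population path, where different mini-batches contribute independent terms.

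Several ingredients have precedents. The integral form of the singular equation is classical for Lane–Emden equations (see Sahu and Saha Ray (2015)), and Morteza and Wright (2026, Lemma 2.2) use an integral equation for the deterministic Nesterov flow. Kim and Yang (2023) pass from the coefficient matrix of a first order method to a kernel for its velocity. The first of our two summations already appears in the proof of Theorem 4.6 of Wang (2017). The weighted norm in Lemma 6.3 is due to Bielecki (1956). Our linearization imitates the classical treatment of M-estimators (van der Vaart (1998, Chapter 5)). Coupling blocks in mean square and then applying a maximal inequality is a known route to invariance principles (see Major (1978)).

The closest alternative proofs concern the plain case. Dombry and Duchamps (2026, Corollary 2.3) obtain a central limit theorem for autonomous first order flows by a perturbation argument similar in spirit to our Lemma 6.4. Fluctuations of plain stochastic gradient descent are traditionally derived from martingale limit theory (Benveniste et al. (1990), Kushner and Yin (2003); see Zantedeschi and Muthuraman (2026) for a recent version). For the accelerated theorems, which start at the singular time, we know of no proof other than the original one.

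Our contributions are as follows.

- One linearization lemma yields the sample flow, stochastic flow and mini-batch limit theorems, for both algorithms at once.
- The mini-batch theorems are derived from the ordinary multivariate central limit theorem. We use no functional or martingale central limit theorem and no Skorokhod representation.
- The hypotheses are weaker and the error bounds are smaller than the original ones. The resulting conditions on the learning rate cannot be relaxed (Section 5).

The applications to infinite time horizons and non-convex optimization in Wang (2017) are separate results, which we do not revisit.

### 1.3 Organization

Section 2 describes the algorithms and their differential equations. Section 3 states the theorems for full samples, and Section 4 those for mini-batches. Section 5 gives an example. The appendix contains the complete proofs. A superscript $n$ refers to a full sample, and a superscript $m$ to mini-batches. We fix $T>0$ and write $\|\cdot\|$ for the supremum norm on $[0,T]$.

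## 2 Differential equations for gradient descent algorithms

Let $g$ be an objective function on $\Theta\subset\mathbb R^p$, and let $\delta\in(0,1]$ be the learning rate. Every algorithm below has the form
$$
x_{k+1}=y_k-\delta G_k,\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k),\qquad k\ge0. \tag{2.1}
$$
The two sequences have the same initial value, and $G_k$ is an exact or estimated gradient at $y_k$. The momentum $\beta_k$, the time step $h$ and the differential operator $\mathcal D$ are as follows.

| | $\beta_k$ | $h$ | $\mathcal DY$ |
|---|---|---|---|
| plain | $0$ | $\delta$ | $\dot Y$ |
| accelerated | $k/(k+3)$ | $\sqrt\delta$ | $\ddot Y+\frac3t\dot Y$ |

Each statement applies to both cases unless we say otherwise. Put $t_k=kh$ and $\underline t=h\lfloor t/h\rfloor$. We identify a sequence with the step function that equals its $k$-th term on $[t_k,t_{k+1})$.

For continuous functions $G$ and $W$ with $W(0)=0$, consider the equation
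$$
\mathcal DY+G+\dot W=0,\qquad Y(0)=a. \tag{2.2}
$$
In the plain case it means $Y(t)=a-\int_0^tG(s)\,ds-W(t)$. In the accelerated case it means that $Y\in C^1([0,T])$, $Y(0)=a$, $\dot Y(0)=0$, and
$$
(\dot Y+W)'=-\tfrac3t\dot Y-G\quad\text{on }(0,T].
$$
For $W=0$ these are classical solutions. When $W$ is an Itô integral, they are solutions of the stochastic differential equation in its usual integrated sense.

The population flow $X$ is defined by
$$
\mathcal DX+\nabla g(X)=0,\qquad X(0)=x_0. \tag{2.3}
$$
We write $J(t)=\nabla^2g(X(t))$ for the Hessian along it. If $\Theta\ne\mathbb R^p$, a random trajectory is considered until it leaves the interior of $\Theta$. The proofs show that the probability of this happening by time $T$ tends to zero.

## 3 Gradient descent with a full sample

### 3.1 Plain and accelerated algorithms

Let $U,U_1,U_2,\dots$ be i.i.d., and put
$$
g(\theta)=E\ell(\theta;U),\qquad \mathcal L^n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;U_i).
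$$
Let $x^n_\delta$ and $y^n_\delta$ be the step processes generated by (2.1) from $x_0^n$ with $G_k=\nabla\mathcal L^n(y_k)$. The sample flow is defined by
$$
\mathcal DX^n+\nabla\mathcal L^n(X^n)=0,\qquad X^n(0)=x_0^n. \tag{3.1}
$$

### 3.2 Asymptotic theory via ordinary differential equations

We use the following conditions.

- **A0.** $x_0^n-x_0=o_P(n^{-1/2})$.
- **A1.** Each $\ell(\cdot;u)$ is twice continuously differentiable, and its gradient is Lipschitz with constant $L(u)$. Both $L(U)$ and $\nabla\ell(\theta_0;U)$, for some $\theta_0$, are square integrable.
- **A2.** The function $g$ is twice continuously differentiable, with $\nabla g=E\nabla\ell(\cdot;U)$ and $\nabla^2g=E\nabla^2\ell(\cdot;U)$. The curve $X([0,T])$ lies in the interior of $\Theta$.
- **A3.** The matrix $\sigma^2(\theta)=\operatorname{Var}\nabla\ell(\theta;U)$ is positive definite and continuously differentiable. Its positive definite square root is denoted by $\sigma(\theta)$.
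- **A4.** On a set containing $X([0,T])$, the process $\sqrt n(\nabla\mathcal L^n-\nabla g)$ converges weakly in the uniform norm to a centered Gaussian process $Z$ with the covariance function of $\nabla\ell(\cdot;U)$.

These follow from Conditions A0–A4 of Wang (2017), which also require fourth moments and strong convexity.

**Theorem 3.1.** *Assume A0–A4. As $n\to\infty$, the process $V^n=\sqrt n(X^n-X)$ converges weakly in $C([0,T])$ to the unique solution $V$ of*
$$
\mathcal DV+JV+Z(X)=0,\qquad V(0)=0, \tag{3.2}
$$
*and $V$ is Gaussian. If $Z(\theta)=\sigma(\theta)N$ for a standard normal vector $N$, then $V=\Pi N$, where $\Pi$ is the unique matrix solution of $\mathcal D\Pi+J\Pi+\sigma(X)=0$, $\Pi(0)=0$.*

**Theorem 3.2.** *Assume A0–A4, and let $\delta\to0$ and $n\to\infty$. Then*
$$
\|x^n_\delta-X^n\|=O_P(h).
$$
*If also $nh^2\to0$, then $\sqrt n(x^n_\delta-X)$ converges weakly in $D([0,T])$ to the solution of (3.2).*

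**Remark 3.1.** These are Theorems 3.1 and 3.2 of Wang (2017). There the error bound is $O_P(\delta^{1/2}|\log\delta|)$, and the condition is $n\delta|\log\delta|^2\to0$.

## 4 Stochastic gradient descent with mini-batches

### 4.1 Plain and accelerated algorithms

Let $U^*_{ik}$, for $1\le i\le m$ and $k\ge0$, be independent copies of $U$. Let $x^m_\delta$ and $y^m_\delta$ be the step processes generated by (2.1) from $x_0^m$ with
$$
G_k=\frac1m\sum_{i=1}^m\nabla\ell(y_k;U^*_{ik}).
$$
The scale of the fluctuations is $\varepsilon=(h/m)^{1/2}$. It equals $(\delta/m)^{1/2}$ in the plain case and $(\delta/m^2)^{1/4}$ in the accelerated case. We assume

- **A5.** $x_0^m-x_0=o_P(\varepsilon)$.

This follows from the original condition $x_0^m-x_0=o_P((\delta/m)^{1/2})$. With $B$ a standard Brownian motion in $\mathbb R^p$, put
$$
H^m_\delta(t)=(mh)^{1/2}\sum_{k:\,t_{k+1}\le t}[G_k-\nabla g(y_k)],\qquad H(t)=\int_0^t\sigma(X(s))\,dB(s).
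$$

**Theorem 4.1.** *Assume A1–A3 and A5. As $\delta\to0$ and $m\to\infty$, the process $H^m_\delta$ converges weakly to $H$ in $D([0,T])$.*

### 4.2 Asymptotic theory via stochastic differential equations

The stochastic flow and its linearization are defined by
$$
\mathcal DX^m_\delta+\nabla g(X^m_\delta)+\varepsilon\dot H=0,\qquad X^m_\delta(0)=x_0^m, \tag{4.1}
$$
$$
\mathcal DV+JV+\dot H=0,\qquad V(0)=0. \tag{4.2}
$$
In the plain case we also consider the Itô equation
$$
d\check X^m_\delta=-\nabla g(\check X^m_\delta)\,dt-\varepsilon\sigma(\check X^m_\delta)\,dB,\qquad \check X^m_\delta(0)=x_0^m, \tag{4.3}
$$
for which, as usual, the initial value is independent of $B$.

**Theorem 4.2.** *Assume A1–A3 and A5. Equations (4.1) and (4.2) have solutions that are unique pathwise and in law, and $V$ is Gaussian. As $\delta\to0$ and $m\to\infty$, the process $(X^m_\delta-X)/\varepsilon$ converges weakly to $V$ in $C([0,T])$. In the plain case*
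$$
\|X^m_\delta-\check X^m_\delta\|=O_P(\delta/m),
$$
*so $(\check X^m_\delta-X)/\varepsilon$ has the same limit.*

**Theorem 4.3.** *Assume A1–A3 and A5, and let $\delta\to0$ and $m\to\infty$. For each $(\delta,m)$, the Brownian motion can be constructed on an extension of the probability space of the algorithm in such a way that*
$$
\|x^m_\delta-X^m_\delta\|=o_P(\varepsilon)+O_P(h).
$$
*If also $mh\to0$, then $(x^m_\delta-X)/\varepsilon$ converges weakly in $D([0,T])$ to the solution of (4.2).*

**Remark 4.1.** The plain cases are Theorems 4.1–4.3 of Wang (2017), and the accelerated cases are Theorems 4.4–4.6. The pathwise comparisons there are likewise made on a suitably chosen probability space. In place of $O_P(h)$ and $mh\to0$, the original statements have:

- $O_P(h|\log\delta|^{1/2})$ and $mh|\log\delta|\to0$ in the plain case;
- $O_P(h|\log\delta|)$ and $mh|\log\delta|^2\to0$ in the accelerated case, under the additional assumption that $\delta$ is bounded below by a multiple of a negative power of $m$.

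## 5 An example

As in Example 1 of Wang (2017), take $\ell(\theta;u)=|\theta-u|^2/2$. Let $U$ have mean $\mu$ and a positive definite covariance, and start every process at $x_0\ne\mu$. If $\phi$ solves $\mathcal D\phi+\phi=0$ with $\phi(0)=1$, then
$$
X=\mu+\phi\,(x_0-\mu),\qquad V^n=(1-\phi)\sqrt n(\bar U_n-\mu).
$$
Here $V^n$ is exactly a linear image of a normalized sum. The appendix shows that the same holds in general up to $o_P(1)$.

In this example, and whenever $X$ is not constant, the conditions $nh^2\to0$ and $mh\to0$ are necessary. Indeed, there is $c>0$ such that $X$ oscillates by at least $ch$ on one of the at most $T/h+1$ grid intervals. The iterate is constant on that interval, so the normalized error oscillates there by at least $c\sqrt n\,h$ or $c\sqrt{mh}$, respectively. Weak convergence to a continuous process forces this quantity to tend to zero.

## 6 Appendix: Proofs

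Constants $C$ do not depend on $(\delta,m,n)$. Vectors and matrices carry the Euclidean norm $|\cdot|$. We write $\mathbb B$ for the space of bounded Borel maps $[0,T]\to\mathbb R^p$, and $\|\cdot\|_1$ for the $L^1$ norm on $[0,T]$. For a vector field $F(s,\theta)$ and a path $Y$, the path $s\mapsto F(s,Y(s))$ is denoted by $F(Y)$. For processes, $o_P$ and $O_P$ refer to the supremum norm.

### 6.1 The integral equation

In the plain case put $\mathcal KG(t)=\int_0^tG(s)\,ds$ and $\mathcal AW=W$. In the accelerated case put
$$
\mathcal KG(t)=\int_0^t\frac s2\Big(1-\frac{s^2}{t^2}\Big)G(s)\,ds,\qquad
\mathcal AW(t)=\frac12\int_0^t\Big(\frac{3s^2}{t^2}-1\Big)W(s)\,ds,
$$
with value zero at $t=0$. In both cases $\mathcal A$ is a bounded operator on $C([0,T])$. For $G\in\mathbb B$ we have
$$
\mathcal KG=\mathcal A\Big(\int_0^\cdot G(s)\,ds\Big),\qquad |\mathcal KG(t)-\mathcal KG(t')|\le C\|G\|\,|t-t'|. \tag{6.1}
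$$
In the accelerated case the identity is an integration by parts. The inequality follows from $\mathcal KG(t)=\int_0^tu^{-3}\int_0^us^3G(s)\,ds\,du$, which is Fubini's theorem with $\int_s^tu^{-3}du=(s^{-2}-t^{-2})/2$.

**Lemma 6.1.** *A function $Y$ solves (2.2) if and only if $Y=a-\mathcal KG-\mathcal AW$.*

Proof. In the plain case this is the definition. In the accelerated case the equation reads $[t^3(\dot Y+W)]'=3t^2W-t^3G$, which gives
$$
\dot Y(t)=-W(t)+t^{-3}\int_0^t[3s^2W(s)-s^3G(s)]\,ds .
$$
The right side is continuous and tends to zero as $t\to0$. So, conversely, this formula and $Y(0)=a$ define a solution. Integrating once more and using Fubini's theorem as above gives the claim. ∎

**Lemma 6.2.** *There is an operator $\mathcal K_hG(t)=\int_0^tK_h(t,s)G(s)\,ds$, with $|K_h|\le\kappa:=T+3$ and with values in the step functions, that has the following properties. For any sequence $(G_k)$, the recursion (2.1) started from $a$ satisfies*
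$$
y=a-\mathcal K_hG,\qquad \|x-y\|\le h\|G\|_1. \tag{6.2}
$$
*For every $G\in\mathbb B$,*
$$
|\mathcal K_hG(t)-\mathcal KG(\underline t)|\le3h\|G\|_1,\qquad \|\mathcal K_hG-\mathcal KG\|\le Ch\|G\|. \tag{6.3}
$$

Proof. The second bound in (6.3) follows from the first and (6.1). In the plain case take $\mathcal K_hG(t)=\mathcal KG(\underline t)$.

In the accelerated case the increments $v_k=x_{k+1}-x_k$ satisfy
$$
v_0=-\delta G_0,\qquad v_k=\frac{k-1}{k+2}v_{k-1}-\delta G_k\quad(k\ge1).
$$
Hence $|y_k-x_k|\le|v_{k-1}|\le h^2\sum_{i<k}|G_i|$, which is the bound in (6.2).

With $q_k=k(k+1)(k+2)$ the recursion becomes $q_kv_k=q_{k-1}v_{k-1}-\delta q_kG_k$. Since $q_0=0$, we get $v_j=-\delta q_j^{-1}\sum_{i=1}^jq_iG_i$ for $j\ge1$. Now sum the increments, using
$$
\frac2{q_j}=\frac1{j(j+1)}-\frac1{(j+1)(j+2)}.
$$
The result is
$$
x_{k+1}=a-\delta\sum_{i=0}^kc_{ki}G_i,\qquad c_{ki}=\frac{i+2}2\Big(1-\frac i{k+1}\cdot\frac{i+1}{k+2}\Big),
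$$
where $c_{k0}=1$ accounts for $v_0$. Since $c_{kk}=1$ and $y_k=x_{k+1}+\delta G_k$, it follows that $y_k=a-h^2\sum_{i<k}c_{ki}G_i$.

For $\underline t=t_k$ and $\underline s=t_i$, define $K_h(t,s)=hc_{ki}$ if $i<k$, and $K_h(t,s)=0$ otherwise. Then $y=a-\mathcal K_hG$.

Finally let $i<k$ and $u=s/h\in[i,i+1)$. The numbers $i/(k+1)$ and $(i+1)/(k+2)$ lie in $[0,1]$ and are within $2/k$ of $u/k\in[0,1]$. Their product is thus within $4/k$ of $u^2/k^2$, and
$$
\Big|c_{ki}-\frac u2\Big(1-\frac{u^2}{k^2}\Big)\Big|\le\frac{i+2-u}2+\frac u2\cdot\frac4k\le3 .
$$
Multiplying by $h$ gives the first bound in (6.3), and also $|K_h|\le\kappa$. ∎

From here on the two algorithms are treated identically. We include continuous time by setting $\mathcal K_0=\mathcal K$, whose kernel is also bounded by $\kappa$.

### 6.2 Stability and linearization

**Lemma 6.3.** *Let $0\le h\le1$. Let $F:[0,T]\times\mathbb R^p\to\mathbb R^p$ be Borel, with $F(\cdot,0)$ bounded. Suppose $F(s,\cdot)$ is Lipschitz with constant $\lambda(s)$, where $\lambda$ is bounded and Borel. Then for each $w\in\mathbb B$ the equation $Y=w-\mathcal K_hF(Y)$ has exactly one solution in $\mathbb B$. The solutions for two inputs $w$ and $w'$ satisfy*
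$$
\|Y-Y'\|\le2e^{2\kappa\|\lambda\|_1}\|w-w'\|.
$$

Proof. Put $\Lambda(t)=2\kappa\int_0^t\lambda(s)\,ds$. Then $\kappa\int_0^t\lambda e^{\Lambda}ds\le\frac12e^{\Lambda(t)}$. So $Y\mapsto w-\mathcal K_hF(Y)$ is a contraction with constant $1/2$ for the complete norm $\sup_te^{-\Lambda(t)}|Y(t)|$. In this norm the two fixed points differ by at most $2\|w-w'\|$. ∎

**Existence and the limit processes.** If $h=0$ and $w$ is continuous, the solution is continuous by (6.1). Its value at $t$ depends only on the input up to time $t$. Lemmas 6.1 and 6.3 therefore give existence and pathwise uniqueness for (2.3), (3.1), (3.2), (4.1), (4.2) and the equation for $\Pi$. (If $\Theta\ne\mathbb R^p$, first extend the gradients to Lipschitz maps on $\mathbb R^p$.) The solutions of (4.1) and (4.2) are adapted, and they are continuous functions of the initial value and $H$. Hence they are also unique in law.

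Let $\mathcal Sw$ denote the solution of $Y=w-\mathcal K[JY]$. Then $\mathcal S$ is a bounded linear operator on $\mathbb B$ and on $C([0,T])$, and
$$
V=-\mathcal S\mathcal K[Z(X)]\ \text{ in (3.2)},\qquad \Pi=-\mathcal S\mathcal K[\sigma(X)],\qquad V=-\mathcal S\mathcal AH\ \text{ in (4.2)}. \tag{6.4}
$$
Here $Z(X)$ has continuous paths, because by A4 it is a weak limit of continuous processes in the uniform norm. Both processes $V$ are bounded linear images of Gaussian elements of $C([0,T])$, so they are Gaussian.

**Localization.** Choose a smooth function $\chi:\mathbb R^p\to[0,1]$ that has compact support $\Theta_0$ in the interior of $\Theta$ and equals one on a neighborhood $O$ of $X([0,T])$. In all the equations and algorithms, replace $\nabla\ell$, $\nabla g$ and $\sigma$ by
$$
\psi(\theta;u)=\chi(\theta)\nabla\ell(\theta;u),\qquad f=\chi\nabla g,\qquad \chi\sigma,
$$
extended by zero. We keep the name $\sigma$ for the last of these. Writing $\partial$ for the Jacobian in $\theta$, Conditions A1–A3 give the following.

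- The envelope $b(U)=\sup_\theta(|\psi(\theta;U)|+|\partial\psi(\theta;U)|)$ is square integrable.
- We have $f=E\psi(\cdot;U)$, $\partial f=E\partial\psi(\cdot;U)$ and $\sigma^2=\operatorname{Var}\psi(\cdot;U)$.
- The Jacobian $\partial f$ is uniformly continuous, and $\partial f(X)=J$.
- The matrix $\sigma$ is bounded and Lipschitz, since the square root is smooth on positive definite matrices.

The replacement does not change $X$, $H$ or $V$. A modified trajectory that stays in $O$ coincides with the original one, by uniqueness. The proofs below show that each modified trajectory tends to $X$ uniformly in probability. Thus the two versions agree with probability tending to one, and it suffices to prove the theorems for the modified fields.

Let $X_h$ be the deterministic solution of $X_h=x_0-\mathcal K_hf(X_h)$. Then $X_0=X$, and for $h>0$ the path $X_h$ is the $y$-sequence of the population algorithm. Since
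$$
X=x_0+(\mathcal K_h-\mathcal K)f(X)-\mathcal K_hf(X),
$$
Lemma 6.3 and (6.3) give
$$
\|X_h-X\|\le Ch. \tag{6.5}
$$

**Lemma 6.4.** *Consider a sequence of equations*
$$
Y=x_0+r-\mathcal K_h[f(Y)+\xi(Y)],
$$
*in which $h\to0$ or $h=0$, $r$ is a random element of $\mathbb B$, and $\xi$ is a random field as in Lemma 6.3, with Lipschitz constant $\lambda(s)$. Put $w=r-\mathcal K_h\xi(X_h)$. If $\|\lambda\|_1=o_P(1)$, and $w=O_P(\rho)$ for constants $\rho\to0$, then*
$$
Y=X_h+\mathcal Sw+o_P(\rho).
$$

Proof. The path $X_h$ satisfies the equation for $Y$ with $r$ replaced by $r-w$. By Lemma 6.3, the difference $\Delta=Y-X_h$ is $O_P(\rho)$. Subtracting the two equations gives $\Delta=w-e-\mathcal K[J\Delta]$, where
$$
e=(\mathcal K_h-\mathcal K)[J\Delta]+\mathcal K_h[f(Y)-f(X_h)-J\Delta]+\mathcal K_h[\xi(Y)-\xi(X_h)].
$$
Let $\omega$ be the modulus of continuity of $\partial f$. By (6.3), the mean value inequality and (6.5),
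$$
\|e\|\le C\big\{h+\omega(Ch+\|\Delta\|)+\|\lambda\|_1\big\}\|\Delta\|=o_P(\rho).
$$
Since $\Delta=\mathcal S(w-e)$, the lemma follows. ∎

### 6.3 Proofs of Theorems 3.1 and 3.2

Put $\xi^n(\theta)=n^{-1}\sum_{i=1}^n\psi(\theta;U_i)-f(\theta)$.

**Lemma 6.5.** *As $n\to\infty$, $E\sup_\theta|\partial\xi^n(\theta)|\to0$.*

Proof. Let $\omega_u\le2b(u)$ be the modulus of continuity of $\partial\psi(\cdot;u)$, and let $\Gamma$ be a finite $\gamma$-net of $\Theta_0$. Then
$$
E\sup_\theta|\partial\xi^n(\theta)|\le\sum_{\theta\in\Gamma}E|\partial\xi^n(\theta)|+2E\omega_U(\gamma).
$$
Each term of the sum is at most $Cn^{-1/2}$, by a variance calculation. Let $n\to\infty$ and then $\gamma\to0$, using dominated convergence. ∎

**Proof of Theorem 3.1.** By Lemma 6.1,
$$
X^n=x_0^n-\mathcal K[f(X^n)+\xi^n(X^n)].
$$
By A4, $\sqrt n\,\xi^n(X)$ converges weakly to $Z(X)$ in $C([0,T])$. In view of A0 and Lemma 6.5, we may apply Lemma 6.4 in continuous time with $r=x_0^n-x_0$ and $\rho=n^{-1/2}$. It gives
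$$
V^n=-\mathcal S\mathcal K[\sqrt n\,\xi^n(X)]+o_P(1).
$$
The continuous mapping theorem and (6.4) give all the assertions. ∎

**Proof of Theorem 3.2.** The field $F=f+\xi^n$ and its Lipschitz constant are both bounded by $b_n=n^{-1}\sum_ib(U_i)=O_P(1)$. We have
$$
y^n_\delta=x_0^n-\mathcal K_hF(y^n_\delta),\qquad X^n=x_0^n+(\mathcal K_h-\mathcal K)F(X^n)-\mathcal K_hF(X^n).
$$
Lemma 6.3 and (6.3) give $\|y^n_\delta-X^n\|\le Chb_ne^{Cb_n}$, and (6.2) gives $\|x^n_\delta-y^n_\delta\|\le hTb_n$. This proves the error bound. If $nh^2\to0$, then $\sqrt n(x^n_\delta-X)=V^n+o_P(1)$, and Theorem 3.1 applies. ∎

### 6.4 Proof of Theorem 4.2

Existence, uniqueness and Gaussianity were shown in Section 6.2. By Lemma 6.1,
$$
X^m_\delta=x_0^m-\varepsilon\mathcal AH-\mathcal Kf(X^m_\delta).
$$
Apply Lemma 6.4 in continuous time with $\xi=0$, $r=x_0^m-x_0-\varepsilon\mathcal AH$ and $\rho=\varepsilon$. By A5 and (6.4), whatever the joint law of $x_0^m$ and $B$,
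$$
X^m_\delta=X+\varepsilon V+o_P(\varepsilon). \tag{6.6}
$$
This proves the weak convergence.

In the plain case put $M=\int_0^\cdot\sigma(\check X^m_\delta)\,dB$, so that $\check X^m_\delta=x_0^m-\varepsilon M-\mathcal Kf(\check X^m_\delta)$. Since $\sigma$ is bounded, Doob's inequality gives $M=O_P(1)$. Lemma 6.3 then gives $\check X^m_\delta-X=O_P(\varepsilon)$. Hence
$$
Q(t)=\int_0^t|\sigma(\check X^m_\delta)-\sigma(X)|^2ds
$$
satisfies $Q(T)=O_P(\varepsilon^2)$. Stop the martingale $M-H$ when $Q$ reaches $c\varepsilon^2$. The Itô isometry and Doob's inequality yield, for every $c>0$,
$$
P(\|M-H\|>c\varepsilon)\le c^{-1}+P(Q(T)\ge c\varepsilon^2).
$$
Thus $M-H=O_P(\varepsilon)$. By Lemma 6.3 again,
$$
\|\check X^m_\delta-X^m_\delta\|\le C\varepsilon\|M-H\|=O_P(\varepsilon^2)=O_P(\delta/m).\qquad∎
$$

### 6.5 Proofs of Theorems 4.1 and 4.3

Put $\xi_k(\theta)=m^{-1}\sum_{i=1}^m\psi(\theta;U^*_{ik})-f(\theta)$, and let $\xi(s,\theta)=\xi_k(\theta)$ for $s\in[t_k,t_{k+1})$. The noise accumulated along the population iterates is
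$$
\tilde H(t)=\varepsilon^{-1}\int_0^t\xi(s,X_h(s))\,ds .
$$

**Lemma 6.6.** *On an extension of the probability space, $B$ can be chosen for each $(\delta,m)$ so that $\|\tilde H-H\|=o_P(1)$.*

Proof. For laws on $\mathbb R^p$ with finite second moments, the Mallows distance is the infimum of $(E|\eta-\eta'|^2)^{1/2}$ over all couplings $(\eta,\eta')$. It is a metric, and the infimum is attained. Convergence in it is equivalent to weak convergence together with convergence of second moments (Bickel and Freedman (1981, Lemmas 8.1 and 8.3)).

Let $d_m(\theta)$ be this distance between the laws of $\sqrt m\,\xi_0(\theta)$ and $\sigma(\theta)N$, where $N$ is standard normal. The two vectors have the same covariance, so the central limit theorem gives $d_m(\theta)\to0$ for each $\theta$. As maps from $\theta$ into $L^2$, both vectors are Lipschitz uniformly in $m$, because $\sigma$ is Lipschitz and
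$$
mE|\xi_0(\theta)-\xi_0(\theta')|^2\le E[b(U)^2]\,|\theta-\theta'|^2.
$$
The functions $d_m$ are thus uniformly Lipschitz and vanish outside the compact set $\Theta_0$. Therefore $\bar d_m=\sup_\theta d_m(\theta)\to0$.

For $t_k\le T$ put $\eta_k=\sqrt m\,\xi_k(X_h(t_k))$ and $\sigma_k=\sigma(X_h(t_k))$. The $\eta_k$ are independent, because $X_h$ is deterministic. For small $h$ the $\sigma_k$ are invertible, by (6.5). Using fresh randomness for each $k$, sample from the conditional law given $\eta_k$ in an optimal coupling. This produces standard normal vectors $N_k$ such that the pairs $(\eta_k,N_k)$ are independent and
$$
E|\eta_k-\sigma_kN_k|^2\le\bar d_m^{\,2}.
$$
Let $B$ have the increments $\sqrt hN_k$ over the grid intervals, and fill in these intervals with independent Brownian bridges. To complete the last interval, extend $\tilde H$ linearly and put $X(s)=X(T)$ for $s>T$.

The increment of $\tilde H-H$ over $[t_k,t_{k+1}]$ is
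$$
\sqrt h(\eta_k-\sigma_kN_k)+\int_{t_k}^{t_{k+1}}[\sigma_k-\sigma(X(s))]\,dB(s).
$$
These increments are independent and centered. By (6.5) and the Lipschitz continuity of $\sigma$ and $X$, each has second moment at most $Ch(\bar d_m^{\,2}+h^2)$. Doob's inequality gives
$$
E\max_k|\tilde H(t_k)-H(t_k)|^2\le C(\bar d_m^{\,2}+h^2)\to0 .
$$
Since $\tilde H$ is linear between grid points, $\|\tilde H-H\|$ exceeds the maximum over the grid by at most $\sup_{|t-s|\le h}|H(t)-H(s)|$. This is $o_P(1)$, because $H$ is continuous and its law does not depend on $(\delta,m)$. ∎

**Proof of Theorem 4.3.** Take $B$ from Lemma 6.6. By (6.2),
$$
y^m_\delta=x_0^m-\mathcal K_h[f(y^m_\delta)+\xi(y^m_\delta)].
$$
Put $\lambda(s)=\sup_\theta|\partial\xi(s,\theta)|$. Lemma 6.5, with $m$ in place of $n$, gives $E\|\lambda\|_1\to0$.

Next, $E\|\xi(X_h)\|_1\le Cm^{-1/2}$ and $hm^{-1/2}=\sqrt h\,\varepsilon$. By (6.3), (6.1), Lemma 6.6 and the continuity of $\mathcal AH$, we have uniformly in $t$
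$$
\mathcal K_h\xi(X_h)(t)=\varepsilon\mathcal A\tilde H(\underline t)+O_P(hm^{-1/2})=\varepsilon\mathcal AH(t)+o_P(\varepsilon).
$$
So Lemma 6.4 applies with $r=x_0^m-x_0$, $\rho=\varepsilon$ and $w=-\varepsilon\mathcal AH+o_P(\varepsilon)$. By (6.4), it gives
$$
y^m_\delta=X_h+\varepsilon V+o_P(\varepsilon). \tag{6.7}
$$
The gradients used by the algorithm satisfy $E\|G\|_1\le TEb(U)$, so $x^m_\delta-y^m_\delta=O_P(h)$ by (6.2). Together with (6.5), this yields
$$
x^m_\delta=X+\varepsilon V+o_P(\varepsilon)+O_P(h).
$$
Subtracting (6.6) proves the error bound. Since $h/\varepsilon=\sqrt{mh}$, the same expansion proves the weak convergence when $mh\to0$. ∎

**Proof of Theorem 4.1.** By definition, $H^m_\delta(t)=\varepsilon^{-1}\int_0^{\underline t}\xi(s,y^m_\delta(s))\,ds$. Expansion (6.7) was obtained with no relation between $m$ and $\delta$, and it gives
$$
\sup_{t\le T}|H^m_\delta(t)-\tilde H(\underline t)|\le\varepsilon^{-1}\|\lambda\|_1\,\|y^m_\delta-X_h\|=o_P(1).
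$$
By Lemma 6.6 and the continuity of $H$, we conclude that $\|H^m_\delta-H\|=o_P(1)$. This implies weak convergence in $D([0,T])$. ∎
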